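# On the optimality of the expected graph for predicting final opinions of the Friedkin-Johnsen model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Final opinions of the Friedkin-Johnsen (FJ) model over a random graph are usually predicted from the expected graph. This paper asks how much better any other deterministic prediction can be, in mean squared error, when the links are undirected and independent. Let $\delta$ be the minimum expected degree, and let $\alpha>0$ be the minimum expected total stubbornness on the links of an agent. The error of the expected graph is at most $1+4/\alpha$ times the optimal error, for every network size and all initial opinions. For a common stubbornness $\theta$, the factor improves to $1+1/(\theta(2-\theta)\delta)$, and the excess is asymptotically sharp as $\delta\to\infty$. For $\delta\ge4$, an explicit correction of the expected graph achieves the factor $1+96/(\alpha\delta)$. Bounded opinions concentrate, in a weighted mean square, as soon as $\delta\to\infty$ and $\alpha\delta\to\infty$. When $\alpha\delta\to0$, the opinions may still concentrate, but every mean-field rule of bounded range with a unique solution fails to predict them on some network.

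## I. Introduction

Predicting the outcome of a discussion requires a model of opinion formation and a description of who talks to whom. In the Friedkin-Johnsen (FJ) model [1], [2], agents average the opinions of their neighbors while remaining partly attached to their initial opinions. The network is seldom known link by link, so it is often described by a random graph. The final opinions are then random, and the customary prediction is obtained by running the model over the expected graph.

Several results support this practice. Xing and Johansson [3] proved concentration around the expected graph for gossip dynamics with totally stubborn agents. Wang, Xing and Johansson [4] treated the FJ model with a partially stubborn community. They assume that each stubborn agent has more than $8\log n$ expected neighbors, and that each other agent has more than $8\log n$ expected stubborn neighbors. Andreou and Olvera-Cravioto [5] justified a mean-field approximation on directed block models with diverging degrees. Gutiérrez-Ramírez, Salas and Verdugo [6] showed that the bias of a mean-field prediction vanishes on Erdős-Rényi graphs, when $np\gg\log n$ and the stubbornness is bounded away from zero. Related results for PageRank are given in [7]. Etter and Ying [8] study the reverse problem of recovering the solution of an averaged linear system from a noisy sample.

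The results in [3]–[7] bound the error of one chosen prediction. They do not tell whether that error is forced by the randomness of the network, or whether a better prediction would remove most of it. This paper studies that question in the setting of [4]. We are not aware of an earlier comparison between the expected graph and the best possible prediction of final opinions.

The contribution has three parts. Throughout, the links are undirected and independent, and the parameter $\alpha$ of Section III is positive.

First, the squared bias of the expected graph is at most $4/\alpha$ times the variance of the final opinions (Theorem 1). For a common stubbornness, the constant is improved to one that is asymptotically sharp for large degrees (Theorem 4).

Second, if the minimum expected degree $\delta$ is at least $4$, an explicit correction reduces the ratio to $96/(\alpha\delta)$ (Theorem 2). The same method gives a weighted mean-square concentration bound for bounded opinions that does not involve $n$ (Theorem 3).

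Third, the threshold in $\alpha\delta$ cannot be improved by any uniquely solvable rule whose equations involve only a bounded neighborhood of each agent (Theorem 5).

The table summarizes the case of a common stubbornness $\theta$, bounded initial opinions and $\delta\to\infty$. In this case $\alpha=2\theta\delta$, and concentration means that the mean squared error per agent vanishes.

| Regime | Concentration around the expected graph | Expected graph asymptotically optimal | Correction asymptotically optimal |
|---|---|---|---|
| $\theta\delta\to\infty$ | always | always | always |
| $\theta\delta=O(1)$, $\theta\delta^2\to\infty$ | always | not always | always |
| $\theta\delta^2\to0$ | not always | not always | not always |

Section II collects preliminaries and Section III states the problem. Section IV contains the results and their proofs, and Section V works out examples.

**Notation.** Vectors are written in bold, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min\{a,b\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a random vector, $\operatorname{Var}(\mathbf X)=\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$. A sum $\sum_{i,j}$ runs over ordered pairs.

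## II. Preliminaries

### A. Random graph model

Let $\mathcal V=[n]$, and let $\Psi=[\psi_{ij}]\in[0,1]^{n\times n}$ be symmetric with zero diagonal.

**Definition 1 (Random graph model).** The model $\mathrm{RG}(\mathcal V,\Psi)$ generates an undirected graph $\mathcal G$ that contains each link $\{i,j\}$ independently with probability $\psi_{ij}$. It is a stochastic block model (SBM) if $\mathcal V$ is divided into communities and $\psi_{ij}$, for $i\ne j$, depends only on the communities of $i$ and $j$.

Write $A=[a_{ij}]$ for the adjacency matrix, $d_i$ for the degrees, $D=\operatorname{diag}(d_i)$ and $L=D-A$. The expected graph $\bar{\mathcal G}$ has weights $\psi_{ij}$, degrees $\bar d_i=\sum_j\psi_{ij}$ and degree matrix $\bar D$. Set
$$\xi_{ij}=a_{ij}-\psi_{ij},\qquad \nu_{ij}=\mathbb E\xi_{ij}^2=\psi_{ij}(1-\psi_{ij}).$$

### B. FJ model

Agent $i$ has an initial opinion $s_i=x_i(0)$ and a stubbornness $\theta_i\in[0,1]$, both deterministic. Put $\lambda_i=1-\theta_i$, $\Theta=\operatorname{diag}(\theta_i)$ and $\Lambda=I-\Theta$. Over a graph with symmetric weights $w_{ij}\ge0$, the FJ model is
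$$x_i(t+1)=\theta_is_i+\lambda_i\frac{\sum_jw_{ij}x_j(t)}{\sum_jw_{ij}}.\tag{1}$$

**Lemma 1 ([2]).** Suppose that the graph is connected, has at least two agents, and contains an agent with $\theta_i>0$. Then (1) converges to its unique fixed point, which equals $P\mathbf s$ for a stochastic matrix $P$.

### C. Variance inequality

We use the following case of the Efron-Stein inequality [9, Theorem 3.1].

**Lemma 2.** Let $Y$ be a real function of $\mathcal G$. If adding or deleting any one link with $\nu_{ij}>0$ changes $Y$ by at most $b$, then $\operatorname{Var}(Y)\le b^2\sum_{i<j}\nu_{ij}$.

## III. Problem formulation

Let $\mathbf x$ be the final opinion vector of (1) over a realization $\mathcal G$. Since $\mathcal G$ need not be connected, two conventions are needed. An isolated agent keeps its initial opinion. On any other component without stubborn agents, $\mathbf x$ is the limit of the time averages, that is, the degree-weighted mean of the initial opinions there. For every realization we then have $\mathbf x=P\mathbf s$ with $P$ stochastic, and
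$$N\mathbf x=\Theta D\mathbf s,\qquad N:=D-\Lambda A.\tag{2}$$

The results are expressed through the following parameters:

- $\delta:=\min_i\bar d_i$, the minimum expected degree;
- $\alpha_i:=\sum_j\psi_{ij}(\theta_i+\theta_j)$, the expected total stubbornness on the links of agent $i$;
- $\alpha:=\min_i\alpha_i$.

The next assumption is in force throughout.

**Assumption 1.** $\alpha>0$.

Under Assumption 1, Lemma 1 applies to every component of $\bar{\mathcal G}$. The final opinion vector $\bar{\mathbf x}=\bar P\mathbf s$ over $\bar{\mathcal G}$ satisfies
$$\bar N\bar{\mathbf x}=\Theta\bar D\mathbf s,\qquad \bar N:=\bar D-\Lambda\Psi.\tag{3}$$

Let $\mathbf m=\mathbb E\mathbf x$ and $V=\operatorname{Var}(\mathbf x)$. A deterministic prediction $\mathbf z$ has mean squared error
$$R(\mathbf z):=\mathbb E\|\mathbf x-\mathbf z\|^2=V+\|\mathbf m-\mathbf z\|^2.\tag{4}$$
The optimal error is therefore $V$. It is attained at $\mathbf m$, which is in general an average over exponentially many graphs.

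**Problem.** Determine how large $R(\bar{\mathbf x})$ can be relative to $V$. Where the expected graph is far from optimal, find an equally explicit prediction that is nearly optimal, and determine when such predictions cease to exist.

## IV. Main results

### A. Optimality of the expected graph

An *array* $f=(f_{ij})$ is a deterministic family of numbers indexed by ordered pairs of agents. Define
$$\langle f,f'\rangle=\sum_{i,j}\nu_{ij}f_{ij}f'_{ij},\qquad\|f\|_\nu^2=\langle f,f\rangle,\qquad[\Xi f]_i=\sum_j\xi_{ij}f_{ij},$$
and write $\bar D^{-1}f$ for the array $(f_{ij}/\bar d_i)$. The random vector $\Xi f$ has mean zero, and $\mathbb E[(\Xi f)^\top\Xi f']=\langle f,f'\rangle$.

For a random vector $\mathbf X$ that depends on $\mathcal G$, set $c(\mathbf X)_{ij}=\mathbb E[\xi_{ij}X_i]/\nu_{ij}$, with value $0$ if $\nu_{ij}=0$. This is the mean effect of the link $\{i,j\}$ on $X_i$. We have
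$$\langle f,c(\mathbf X)\rangle=\mathbb E[(\Xi f)^\top\mathbf X],\qquad\|c(\mathbf X)\|_\nu^2\le\operatorname{Var}(\mathbf X).\tag{5}$$
The inequality follows from the identity by taking $f=c(\mathbf X)$ and applying the Cauchy-Schwarz inequality.

Three arrays are associated with a vector $\mathbf y$:
$$[S\mathbf y]_{ij}=y_i-\lambda_iy_j,\qquad[T\mathbf y]_{ij}=y_i-\lambda_jy_j,\qquad g_{ij}(\mathbf y)=\theta_is_i-[S\mathbf y]_{ij}.$$
They satisfy $(N-\bar N)^\top\mathbf y=\Xi T\mathbf y$ and
$$[\Theta D\mathbf s-N\mathbf y]_i=\sum_ja_{ij}g_{ij}(\mathbf y).\tag{6}$$
Taking expectations in (2) gives, for every deterministic $\mathbf y$,
$$\mathbf y^\top(\Theta\bar D\mathbf s-\bar N\mathbf m)=\langle T\mathbf y,c(\mathbf x)\rangle.\tag{7}$$

**Lemma 3.** Let $B(\mathbf y)=\mathbf y^\top\bar N\mathbf y$ and $\beta_i=\theta_i(2-\theta_i)\bar d_i$. For every $\mathbf y$ and every realization,
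$$2\mathbf y^\top N\mathbf y\ge\max\Big\{\sum_{i,j}a_{ij}(\theta_i+\theta_j)y_i^2,\ \mathbf y^\top L\mathbf y\Big\},\qquad 2B(\mathbf y)\ge\alpha\|\mathbf y\|^2.\tag{8}$$
Moreover,
$$\|S\mathbf y\|_\nu^2\le\sum_{i,j}\psi_{ij}[S\mathbf y]_{ij}^2\le2B(\mathbf y),\qquad\|T\mathbf y\|_\nu^2\le2B(\mathbf y)-\sum_i\beta_iy_i^2.\tag{9}$$

*Proof.* With $\tau=(\theta_i+\theta_j)/2$, a link $\{i,j\}$ contributes
$$y_i^2+y_j^2-(\lambda_i+\lambda_j)y_iy_j=(1-\tau)(y_i-y_j)^2+\tau(y_i^2+y_j^2)$$
to $\mathbf y^\top N\mathbf y$. This is at least $\tau(y_i^2+y_j^2)$ and at least $(y_i-y_j)^2/2$. Summing over the links gives the first part of (8), and taking expectations gives the second. Expanding the squares yields
$$\sum_{i,j}\psi_{ij}[S\mathbf y]_{ij}^2=2B(\mathbf y)-\sum_{i,j}\psi_{ij}(1-\lambda_i^2)y_j^2,$$
$$\sum_{i,j}\psi_{ij}[T\mathbf y]_{ij}^2=2B(\mathbf y)-\sum_i(1-\lambda_i^2)\bar d_iy_i^2.$$
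Since $\nu_{ij}\le\psi_{ij}$, (9) follows. ∎

**Theorem 1.** For every $\Psi$ and $\Theta$ satisfying Assumption 1 and every $\mathbf s\in\mathbb R^n$,
$$R(\bar{\mathbf x})\le\Big(1+\frac4\alpha\Big)V,\qquad\sum_i\theta_i(2-\theta_i)\bar d_i\,(m_i-\bar x_i)^2\le V.$$
In particular, if all agents have stubbornness $\theta$, then
$$R(\bar{\mathbf x})\le\Big(1+\frac1{\theta(2-\theta)\delta}\Big)V.\tag{10}$$

*Proof.* Let $\mathbf b=\mathbf m-\bar{\mathbf x}$. By (8), $\bar N$ is invertible. Given $\mathbf v$, let $\mathbf y$ solve $\bar N^\top\mathbf y=\mathbf v$, so that $B(\mathbf y)=\mathbf y^\top\mathbf v$. From (3), (7) and (5),
$$\mathbf v^\top\mathbf b=\mathbf y^\top\bar N\mathbf b=-\langle T\mathbf y,c(\mathbf x)\rangle\le\|T\mathbf y\|_\nu\sqrt V.\tag{11}$$

First take $\mathbf v=\mathbf b$. Then (8) gives $\|\mathbf y\|\le2\|\mathbf b\|/\alpha$, and (9) gives $\|T\mathbf y\|_\nu^2\le4\|\mathbf b\|^2/\alpha$. Hence (11) implies $\|\mathbf b\|^2\le4V/\alpha$.

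Next take $v_i=\beta_ib_i$. By (9),
$$\|T\mathbf y\|_\nu^2\le\sum_i\beta_i(2y_ib_i-y_i^2)\le\sum_i\beta_ib_i^2.$$
Hence (11) implies $\sum_i\beta_ib_i^2\le V$. The bounds on $R(\bar{\mathbf x})$ follow from (4). ∎

**Remark 1.** Identity (7) is a network version of the observation of Hartley and Ross [10] that the bias of a ratio estimator is a covariance.

**Remark 2.** Theorem 1 also applies to the matrix distance studied in [4]. For any deterministic matrix $Q$ and any unit vector $\mathbf s$, we have $V\le\mathbb E\|P-Q\|^2$. Thus $\|\mathbb EP-\bar P\|^2\le(4/\alpha)\mathbb E\|P-Q\|^2$, and
$$\big(\mathbb E\|P-\bar P\|^2\big)^{1/2}\le\big(2+2\alpha^{-1/2}\big)\big(\mathbb E\|P-Q\|^2\big)^{1/2}.$$
If $\alpha$ is bounded away from zero and $P$ concentrates in mean square around any deterministic matrix, it therefore concentrates around $\bar P$.

### B. A correction of the expected graph

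To improve on $\bar{\mathbf x}$, we approximate $c(\mathbf x)$ in (7). The approximation error must be small relative to $V$, which can itself be arbitrarily small. For this reason we use moment identities that hold without discarding any exceptional graphs.

**Lemma 4.** Let $\delta\ge4$, and let $\Lambda'$ be diagonal with entries $\lambda_i'\in[0,1]$. For an array $f$, set $\mathbf F=\bar D^{-1}\Xi f$ and $\mathbf Z=(\bar D-D+A\Lambda')\mathbf F$. Then $\operatorname{Var}(\mathbf Z)\le6\|f\|_\nu^2/\delta$.

*Proof.* Put $\phi_{jk}=\lambda_j'f_{jk}/\bar d_j$. Then $\mathbf Z=\mathbf Z^{(1)}+\mathbf Z^{(2)}+\mathbf Z^{(3)}$, where
$$Z_i^{(1)}=-(d_i-\bar d_i)F_i,\qquad Z_i^{(2)}=\sum_ja_{ij}\xi_{ij}\phi_{ji},\qquad Z_i^{(3)}=\sum_{j,k\ne i}a_{ij}\xi_{jk}\phi_{jk}.$$
For the first term,
$$-\bar d_iZ_i^{(1)}=\sum_j\xi_{ij}^2f_{ij}+\sum_{j<k}\xi_{ij}\xi_{ik}(f_{ij}+f_{ik}).$$
The summands are uncorrelated, and $\operatorname{Var}(\xi_{ij}^2)\le\nu_{ij}$. Therefore
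$$\operatorname{Var}(\mathbf Z^{(1)})\le\sum_i\frac{1+2\bar d_i}{\bar d_i^2}\sum_j\nu_{ij}f_{ij}^2\le\frac{9\|f\|_\nu^2}{4\delta}.$$
Since $a_{ij}\xi_{ij}=(1-\psi_{ij})a_{ij}$, we also have $\operatorname{Var}(\mathbf Z^{(2)})\le\|f\|_\nu^2/\delta^2\le\|f\|_\nu^2/(4\delta)$. The triangle inequality gives $\operatorname{Var}(\mathbf Z^{(1)}+\mathbf Z^{(2)})\le4\|f\|_\nu^2/\delta$.

The links at $i$ determine $Z_i^{(1)}+Z_i^{(2)}$. Given these links, $Z_i^{(3)}$ has mean zero and variance
$$\sum_{j<k,\ j,k\ne i}\nu_{jk}(a_{ij}\phi_{jk}+a_{ik}\phi_{kj})^2\le2\sum_{j,k}a_{ij}\nu_{jk}\phi_{jk}^2.$$
Thus $Z_i^{(3)}$ is uncorrelated with $Z_i^{(1)}+Z_i^{(2)}$, and
$$\operatorname{Var}(\mathbf Z^{(3)})\le2\sum_{j,k}\bar d_j\nu_{jk}\phi_{jk}^2\le2\|f\|_\nu^2/\delta.$$
Adding the two bounds proves the lemma. ∎

**Lemma 5.** If $\delta\ge4$, then $c(\mathbf x)=\bar D^{-1}g(\mathbf m)+\rho$, where $\|\rho\|_\nu^2\le6V/\delta$.

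*Proof.* Let $\boldsymbol\eta=\mathbf x-\mathbf m$. By (2) and (6),
$$N\boldsymbol\eta=\Xi g(\mathbf m)+(\Theta\bar D\mathbf s-\bar N\mathbf m),\tag{12}$$
and the last term is deterministic. Take $\mathbf F$ and $\mathbf Z$ from Lemma 4 with $\Lambda'=\Lambda$, so that $\mathbf Z=(\bar D-N)^\top\mathbf F$. By (12) and (5),
$$\mathbb E[\mathbf F^\top N\boldsymbol\eta]=\langle f,\bar D^{-1}g(\mathbf m)\rangle,\qquad\mathbb E[\mathbf F^\top\bar D\boldsymbol\eta]=\langle f,c(\mathbf x)\rangle.$$
Subtracting and using $\mathbb E\boldsymbol\eta=\mathbf 0$, we get $\langle f,\rho\rangle=\mathbb E[\mathbf Z^\top\boldsymbol\eta]\le\|f\|_\nu\sqrt{6V/\delta}$. Now take $f=\rho$. ∎

Inserting Lemma 5 into (7) and dropping $\rho$ leads to the following model.

**Definition 2 (Echo model).** For $\delta\ge4$, set
$$e_{ij}=\frac{\psi_{ij}(1-\psi_{ij})}{\bar d_j},\qquad\hat w_{ij}=\psi_{ij}-e_{ij}-e_{ji}.$$
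The echo prediction $\hat{\mathbf x}$ is the solution of
$$\hat x_i=\theta_is_i+\lambda_i\frac{\sum_j\big[\hat w_{ij}\hat x_j+e_{ij}(\theta_js_j+\lambda_j\hat x_i)\big]}{\sum_j(\hat w_{ij}+e_{ij})},\qquad i\in\mathcal V.\tag{13}$$

The weights are nonnegative, since $\hat w_{ij}\ge\psi_{ij}/2$. The term $\theta_js_j+\lambda_j\hat x_i$ is the opinion that $j$ would hold if it listened to $i$ alone. It appears because an actual neighbor of $i$ hears $i$ with weight $1$, whereas the expected graph uses the weight $\psi_{ij}$. The linear system (13) has the same size and sparsity as (3).

**Theorem 2.** Let Assumption 1 hold and $\delta\ge4$. For every $\mathbf s\in\mathbb R^n$, the system (13) has a unique solution, and
$$R(\hat{\mathbf x})\le\Big(1+\frac{96}{\alpha\delta}\Big)V.$$

*Proof.* **Step 1: solvability.** Write $g=g(\hat{\mathbf x})$. Since
$$g_{ij}+\lambda_ig_{ji}=\theta_is_i+\lambda_i(\theta_js_j+\lambda_j\hat x_i)-\hat x_i,$$
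equation (13) reads $\sum_j[\hat w_{ij}g_{ij}+e_{ij}(g_{ij}+\lambda_ig_{ji})]=0$. Equivalently,
$$\sum_j\psi_{ij}g_{ij}=\sum_j\nu_{ij}\Big(\frac{g_{ij}}{\bar d_i}-\lambda_i\frac{g_{ji}}{\bar d_j}\Big).$$
Multiplying by $y_i$ and summing, we see that (13) is equivalent to
$$\mathbf y^\top(\Theta\bar D\mathbf s-\bar N\hat{\mathbf x})=\langle T\mathbf y,\bar D^{-1}g(\hat{\mathbf x})\rangle\quad\text{for all }\mathbf y.\tag{14}$$
The matrix $\hat N$ of this system is given by $\mathbf y^\top\hat N\mathbf z=\mathbf y^\top\bar N\mathbf z-\langle T\mathbf y,\bar D^{-1}S\mathbf z\rangle$. By (9),
$$\mathbf y^\top\hat N\mathbf y\ge(1-2/\delta)B(\mathbf y)\ge B(\mathbf y)/2.\tag{15}$$
Together with (8), this shows that $\hat N$ is invertible.

**Step 2: estimation of the bias.** Let $\mathbf b=\mathbf m-\hat{\mathbf x}$. Subtracting (14) from (7) and using Lemma 5 gives $\mathbf y^\top\hat N\mathbf b=-\langle T\mathbf y,\rho\rangle$ for all $\mathbf y$.

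Choose $\mathbf y$ with $\hat N^\top\mathbf y=\mathbf b$. By (15), $B(\mathbf y)\le2\|\mathbf y\|\|\mathbf b\|$. Hence $\|\mathbf y\|\le4\|\mathbf b\|/\alpha$ by (8), and $\|T\mathbf y\|_\nu^2\le16\|\mathbf b\|^2/\alpha$ by (9). Since $\|\mathbf b\|^2\le\|T\mathbf y\|_\nu\|\rho\|_\nu$, we conclude that
$$\|\mathbf b\|^2\le\frac{16}\alpha\|\rho\|_\nu^2\le\frac{96}{\alpha\delta}V.\qquad∎$$

**Remark 3.** The echo term is of the same kind as the Onsager reaction term for spin glasses [11] and the effective-medium correction for random resistor networks [12]. Theorem 2 supplies a guarantee relative to the optimal error, valid at finite $n$ and without any bound on the maximum degree.

### C. Concentration under the same condition

Theorems 1 and 2 are relative bounds. We now show that the error itself is small when $\delta$ and $\alpha\delta$ are large. The main step is a refinement of (5).

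**Lemma 6.** If $\delta\ge4$, every random vector $\mathbf X$ that depends on $\mathcal G$ satisfies
$$\|c(\mathbf X)\|_\nu^2\le\frac{18}\delta\Big(\mathbb E[\mathbf X^\top L\mathbf X]+\operatorname{Var}(\mathbf X)\Big).$$

*Proof.* Write $c=c(\mathbf X)$, $\ell=\mathbb E[\mathbf X^\top L\mathbf X]$ and $v=\operatorname{Var}(\mathbf X)$. Take $\mathbf F$ and $\mathbf Z$ from Lemma 4 with $\Lambda'=I$. Then $\Xi f=L\mathbf F+\mathbf Z$ has mean zero, so
$$\langle f,c\rangle=\mathbb E[\mathbf X^\top L\mathbf F]+\mathbb E[(\mathbf X-\mathbb E\mathbf X)^\top\mathbf Z]-(\mathbb E\mathbf X)^\top\mathbb E[L\mathbf F].\tag{16}$$
Because $\mathbb E\xi_{ij}^3\le\nu_{ij}$,
$$\mathbb E[\mathbf F^\top L\mathbf F]\le2\sum_i\mathbb E[d_iF_i^2]\le2\sum_i\frac{\bar d_i+1}{\bar d_i^2}\sum_j\nu_{ij}f_{ij}^2\le\frac{5\|f\|_\nu^2}{2\delta}.$$
The first term of (16) is thus at most $\|f\|_\nu\sqrt{5\ell/(2\delta)}$. By Lemma 4, the second is at most $\|f\|_\nu\sqrt{6v/\delta}$.

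For the third term, $\mathbb E[a_{ij}F_i]=\nu_{ij}f_{ij}/\bar d_i$ gives
$$(\mathbb E\mathbf X)^\top\mathbb E[L\mathbf F]=\langle p,\bar D^{-1}f\rangle,\qquad p_{ij}:=\mathbb E[X_i-X_j].$$
Whenever $\nu_{ij}>0$,
$$p_{ij}=\mathbb E[X_i-X_j\mid a_{ij}=1]-(1-\psi_{ij})(c_{ij}-c_{ji}).$$
Jensen's inequality and (5) yield $\|p\|_\nu\le\sqrt{2\ell}+2\sqrt v$. Using $1/\delta\le1/(2\sqrt\delta)$, we obtain
$$\langle f,c\rangle\le\frac{\|f\|_\nu}{\sqrt\delta}\Big[\big(\sqrt{5/2}+\sqrt{1/2}\big)\sqrt\ell+(\sqrt6+1)\sqrt v\Big]\le\|f\|_\nu\sqrt{\frac{18(\ell+v)}\delta}.$$
Now take $f=c$. ∎

**Theorem 3.** Let Assumption 1 hold, $\delta\ge4$ and $\mathbf s\in[0,1]^n$. Then
$$\frac{\sum_i\alpha_i\,\mathbb E(x_i-\bar x_i)^2}{\sum_i\alpha_i}\le500\Big(\frac1\delta+\frac1{\alpha\delta}\Big).$$

*Proof.* Let $\mathbf u=\mathbf x-\bar{\mathbf x}$ and $q_i=u_i^2$. Define
$$\Sigma=\sum_i\alpha_i=2\sum_i\theta_i\bar d_i,\qquad W=\sum_i\alpha_i\mathbb Eq_i,\qquad J=\mathbb E[\mathbf u^\top N\mathbf u].$$
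Since $|u_i|\le1$, both $\operatorname{Var}(\mathbf u)$ and $\operatorname{Var}(\mathbf q)$ are at most $W/\alpha$. Also $\mathbf q^\top L\mathbf q\le4\mathbf u^\top L\mathbf u\le8\mathbf u^\top N\mathbf u$ by (8). By Lemma 6, both $\|c(\mathbf u)\|_\nu$ and $\|c(\mathbf q)\|_\nu$ are at most $\gamma$, where
$$\gamma^2=\frac{18}\delta\Big(8J+\frac W\alpha\Big).\tag{17}$$

**Step 1: estimation of $J$.** By (3), $\sum_j\psi_{ij}g_{ij}(\bar{\mathbf x})=0$ for each $i$. With (6), this gives $N\mathbf u=\Xi g(\bar{\mathbf x})$. Since $[S\bar{\mathbf x}]_{ij}=\theta_is_i-g_{ij}(\bar{\mathbf x})$, it also gives
$$\|g(\bar{\mathbf x})\|_\nu^2\le\sum_{i,j}\psi_{ij}[S\bar{\mathbf x}]_{ij}^2\le2B(\bar{\mathbf x})=2\bar{\mathbf x}^\top\Theta\bar D\mathbf s\le\Sigma.$$
Hence $J=\langle g(\bar{\mathbf x}),c(\mathbf u)\rangle\le\gamma\sqrt\Sigma$.

**Step 2: estimation of $W$.** The array $f_{ij}=\theta_i+\theta_j$ has $\|f\|_\nu^2\le2\Sigma$. By (8),
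$$2J\ge\mathbb E\sum_{i,j}a_{ij}f_{ij}q_i=W+\langle f,c(\mathbf q)\rangle.$$
Hence $W\le(2+\sqrt2)\gamma\sqrt\Sigma$.

**Step 3: combination.** Inserting both estimates into (17) gives $\gamma\le144\,\delta^{-1}(1+1/\alpha)\sqrt\Sigma$. The claim follows from Step 2, because $144(2+\sqrt2)<500$. ∎

**Remark 4.** For a common stubbornness $\theta$, the bound of [4, Theorem 2] vanishes only if $\theta^2\delta\gg\log n$. Theorem 3 needs only $\theta\delta^2\to\infty$. The conclusions differ in kind: the bound of [4] controls a spectral norm with high probability, whereas Theorem 3 controls a weighted mean square for fixed bounded initial opinions.

### D. Sharpness

The first lower bound shows that the constant in (10) is asymptotically exact, uniformly in $\theta$.

**Theorem 4.** For every $\theta\in(0,1)$ and $\delta>12^4$, there are an SBM with minimum expected degree $\delta$ and an initial vector $\mathbf s$ such that, with common stubbornness $\theta$, we have $V>0$ and
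$$R(\bar{\mathbf x})\ge\Big(1+\frac{1-12\delta^{-1/4}}{\theta(2-\theta)\delta}\Big)V.$$

*Proof.* Put $\lambda=1-\theta$, $\beta=(1-\lambda^2)\delta$, $h=\lceil\delta^{3/4}\rceil$ and $\delta_0=\delta-h$. Take communities $U_+,U_-$ of size $k$ and $H_+,H_-$ of size $h$. The nonzero link probabilities are:

- $1$ between $U_+$ and $H_+$, and between $U_-$ and $H_-$;
- $\delta_0(1+\lambda)/(2(k-1))$ inside $U_+$ and inside $U_-$;
- $\delta_0\theta/(2k)$ between $U_+$ and $U_-$.

The expected degree is $\delta$ on $U=U_+\cup U_-$ and $k$ on $H=H_+\cup H_-$. Let $\mathbf s$ equal $\pm1$ on $H_\pm$ and $0$ on $U$. Below, $k\to\infty$ with $\theta$ and $\delta$ fixed, and implied constants may depend on $\theta$ and $\delta$.

**Step 1: lower bound for the bias.** By symmetry, $\mathbf m=\pm\mu$ and $\bar{\mathbf x}=\pm\bar\mu$ on $U_\pm$ for some numbers $\mu,\bar\mu$. Let $\mathbf y$ equal $\pm1$ on $U_\pm$ and $\pm\lambda$ on $H_\pm$. The matrix $\bar N$ is symmetric, and $\bar N\mathbf y$ equals $\pm\beta$ on $U_\pm$ and $0$ on $H$. Thus (3) and (7) give
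$$\bar\mu=\theta\lambda h/\beta>0,\qquad2k\beta(\bar\mu-\mu)=\langle T\mathbf y,c(\mathbf x)\rangle.$$
All pairs with $\nu_{ij}>0$ lie in $U$, and on these pairs $g(\mathbf m)=-\mu T\mathbf y$. Furthermore,
$$\|T\mathbf y\|_\nu^2=(1+o(1))\,2k\delta_0\Big[\frac{1+\lambda}2\theta^2+\frac\theta2(1+\lambda)^2\Big]=(1+o(1))\,2k\beta\frac{\delta_0}\delta.$$
Set $\varphi=|\mu|\|T\mathbf y\|_\nu/\delta$. Lemma 5 now yields
$$\|\mathbf m-\bar{\mathbf x}\|\ge\sqrt{2k}\,|\mu-\bar\mu|\ge\frac{\|T\mathbf y\|_\nu}{\beta\sqrt{2k}}\Big(\varphi-\sqrt{6V/\delta}\Big).\tag{18}$$

**Step 2: upper bound for $V$.** Let $\boldsymbol\eta=\mathbf x-\mathbf m$. Suppose that one random link is changed, giving final opinions $\mathbf x'$. By (6), $\|N(\mathbf x-\mathbf x')\|_1\le4$. For every $\mathbf v$ we have $\|N\mathbf v\|_1\ge\theta\sum_id_i|v_i|\ge\theta\|\mathbf v\|_1$, so $\|\mathbf x-\mathbf x'\|_1\le4/\theta$.

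The opinion of an agent in $H_\pm$ is $\pm\theta$ plus $\lambda$ times the average opinion in $U_\pm$. By Lemma 2, its variance is at most $16\delta/(\theta^2k)$. Using subscripts for blocks, we obtain $\mathbb E\|\boldsymbol\eta_H\|^2=O(1/k)$ and $\mathbb E\|A_{UH}\boldsymbol\eta_H\|^2=O(1)$.

Let $\mathbf F=\bar D^{-1}\Xi g(\mathbf m)$ and $\mathbf Z=(\bar D-N)\mathbf F$. Then $\mathbf F$ is supported on $U$, $\mathbb E\|\mathbf F\|^2=\varphi^2$, and $\operatorname{Var}(\mathbf Z)\le6\delta\varphi^2$ by Lemma 4. The rows of (12) indexed by $U$ read
$$N_{UU}(\boldsymbol\eta_U-\mathbf F_U)=\mathbf Z_U+\lambda A_{UH}\boldsymbol\eta_H+\text{a deterministic vector}.$$
Every agent in $U$ has $h$ neighbors in $H$, so $N_{UU}\succeq hI$. Multiply by the centered vector $\boldsymbol\eta_U-\mathbf F_U$ and take expectations. This gives
$$h\big(\mathbb E\|\boldsymbol\eta_U-\mathbf F_U\|^2\big)^{1/2}\le\sqrt{6\delta}\,\varphi+O(1),$$
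and consequently
$$\sqrt V\le\big(1+\sqrt{6\delta}/h\big)\varphi+O(1).\tag{19}$$

**Step 3: combination.** By Theorem 1 and (19),
$$\sqrt{2k}\,\bar\mu\le\sqrt{2k}\,|\mu|+\sqrt{V/\beta}=O(\varphi+1).$$
Hence $\varphi\to\infty$. Lemma 5 and (5) give $\varphi\le(1+\sqrt{6/\delta})\sqrt V$, so $V>0$ for large $k$. Combining (18) and (19),
$$\liminf_{k\to\infty}\frac{\beta\|\mathbf m-\bar{\mathbf x}\|^2}V\ge\Big(1-\frac h\delta\Big)\Big(1-\frac{\sqrt{6\delta}}h-\sqrt{\frac6\delta}\Big)^2\ge1-(2+4\sqrt6)\delta^{-1/4}.$$
Since $2+4\sqrt6<12$, any sufficiently large $k$ proves the theorem. ∎

**Remark 5.** Predicting $\mathbf x$ by simulating one independent network has mean squared error $2V$. By (10), the expected graph is at least as good whenever $\theta(2-\theta)\delta\ge1$. By Theorem 4, it can be worse when $\theta\delta$ is a constant below $1/2$ and $\delta$ is large.

One might hope to extend Theorem 2 to small $\alpha\delta$ by including longer echoes. The next result excludes this.

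**Definition 3 (Local rule).** Given $(\Psi,\Theta,\mathbf s)$ and a vector $\mathbf z$, the *$r$-view* of agent $i$ is the subgraph of $\bar{\mathcal G}$ induced by the agents within $r$ steps of $i$, rooted at $i$. Its links carry the labels $\psi_{jk}$ and its agents carry the labels $(\bar d_j,\theta_j,s_j,z_j)$. An *$r$-local rule* is any real function of the isomorphism class of the $r$-view. A *prediction* of the rule is a vector $\mathbf z$ for which this function vanishes at every agent.

The rule may be nonlinear. Both (3) and (13) are $1$-local rules.

**Theorem 5.** For every integer $r\ge1$ there are constants $c_r,C_r>0$ with the following property. Let $\delta\ge4$ be an integer, and let $0<\theta\delta^2\le c_r$. There are two random graph models on the same $n$ agents, with minimum expected degree $\delta$, common stubbornness $\theta$ and the same $\mathbf s\in[-1,1]^n$, such that:

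1. both models satisfy $V\le C_r\theta\delta^2n$;
2. every $r$-local rule that has a unique prediction on each model has error at least $c_rn$ on one of them.

*Proof.* We use the covering argument familiar from distributed computing [13]. Let $\varepsilon=\theta\delta^2\le1$. In this proof, implied constants depend only on $r$. Set
$$\ell=2r+2,\qquad\kappa=\frac\theta{1-\theta},\qquad\omega=\kappa\delta+\frac{\kappa\delta^2}{1+\kappa\delta},\qquad k=\lceil1/\varepsilon\rceil.$$
Note that $\varepsilon/2\le\omega\le2\varepsilon$.

**Step 1: construction.** The *core* consists of two hubs $h_+,h_-$ joined by $2k$ internally disjoint paths of length $3\ell$. The links of these paths have probability one. On path $p$, let $u_p$ and $v_p$ be the agents at positions $\ell$ and $2\ell$, counted from $h_+$. Group the paths into $k$ pairs $\{p,p'\}$, and give each pair two chords of probability $1/2$:

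- in model I, the chords are $\{u_p,v_p\}$ and $\{u_{p'},v_{p'}\}$;
- in model II, they are $\{u_p,v_{p'}\}$ and $\{u_{p'},v_p\}$.

To *attach a clique* to an agent is to add $\delta$ new agents that form a complete graph with it, with probability one. Attach $\lceil k/\omega\rceil$ cliques to each hub and one clique to every other core agent. Let $\mathbf s$ equal $\pm1$ on $h_\pm$ and its cliques, and $0$ elsewhere. The minimum expected degree is $\delta$. All but a fraction $O(\varepsilon)$ of the agents lie in the cliques of the hubs.

**Step 2: the two predictions coincide.** Classify the core agents by their positions $0,\dots,3\ell$. Classify the remaining agents, separately, by the position to which their clique is attached. The automorphisms of model I are transitive on each class. Its unique prediction $\mathbf z$ is therefore constant on classes.

In both expected graphs, every cycle of the core has length greater than $\ell$, so the core part of each $r$-view is a tree. A core agent of a given class has, in both models, the same number of neighbors in each class, with the same link probabilities. Hence the $r$-views labelled by $\mathbf z$ are isomorphic in the two models. It follows that $\mathbf z$ is also the prediction for model II.

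**Step 3: the final opinions.** Equation (2) can be written as
$$\sum_ja_{ij}(x_i-x_j)=\kappa d_i(s_i-x_i).$$
The new agents of a clique attached to $i$ all have the opinion $x_i+\frac{\kappa\delta}{1+\kappa\delta}(s_i-x_i)$. Eliminating them leaves, for each core agent,
$$\sum_{j\in\text{core}}a_{ij}(x_i-x_j)=(\kappa d_i^{\rm core}+K_i\omega)(s_i-x_i),\tag{20}$$
where $d_i^{\rm core}$ is its degree in the core and $K_i$ is its number of cliques. The coefficient on the right is $k(1+O(\varepsilon))$ at the hubs and $O(\varepsilon)$ elsewhere.

Let $x_\pm$ be the opinions of the hubs. On each pair of paths, $\mathbf x$ is within $O(\varepsilon)$ of the harmonic function with boundary values $x_\pm$. Indeed, $|x_i|\le1$, and the Laplacian restricted to the inner agents of the pair is one of finitely many invertible matrices determined by $r$.

Let $\mathcal C_j$ be the effective conductance between the hubs through the $j$th pair, including its realized chords. Let $\mathcal C=k^{-1}\sum_j\mathcal C_j$. Dividing (20) at the hubs by $k$ gives
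$$\mathcal C(x_+-x_-)=1-x_++O(\varepsilon),\qquad\mathcal C(x_+-x_-)=1+x_-+O(\varepsilon).$$
Thus $x_\pm=\pm(1+2\mathcal C)^{-1}+O(\varepsilon)$, and the same holds in the cliques of the hubs. The $\mathcal C_j$ are bounded, independent and identically distributed, and $1/k\le\varepsilon$. Every agent $i$ in a clique of $h_\pm$ therefore satisfies
$$\mathbb E\Big(x_i\mp\frac1{1+2\mathbb E\mathcal C_1}\Big)^2=O(\varepsilon).\tag{21}$$
The other $O(\varepsilon n)$ agents have variance at most one, which proves statement 1.

**Step 4: the two means differ.** With no chord, $\mathcal C_1$ is the same in both models. With both chords it is also the same, since the potentials on the two paths agree by symmetry.

Now suppose that exactly one chord is present, which has probability $1/2$. Under a unit voltage between the hubs, the potential difference between its ends is $1/3$ before it is added. By the Sherman-Morrison formula, the chord raises the conductance by $(1/3)^2/(1+\Omega)$. Here $\Omega$ is the resistance between its ends in the chordless pair with the hubs merged. Merging the hubs turns each path into a cycle of length $3\ell$, so $\Omega=2\ell/3$ in model I and $\Omega=4\ell/3$ in model II. Hence
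$$\mathbb E_{\rm I}\,\mathcal C_1-\mathbb E_{\rm II}\,\mathcal C_1=\frac16\Big(\frac1{3+2\ell}-\frac1{3+4\ell}\Big)>0.$$
If $c_r$ is small enough, (21) now gives $\|\mathbf m_{\rm I}-\mathbf m_{\rm II}\|^2\ge4c_rn$. The common prediction $\mathbf z$ is at distance at least $\sqrt{c_rn}$ from one of the two means. Statement 2 follows from (4). ∎

For a common stubbornness and fixed $r$, the smallest worst-case ratio $R/V$ achievable by an $r$-local rule is therefore of order $1+1/(\theta\delta^2)$, and the echo model attains this order. Applied to (3), Theorem 5 also shows that the conclusion of Theorem 3 cannot be extended to give concentration when $\alpha\delta\to0$.

## V. Examples

Consider the setting of [4], in which a community $\mathcal V_s$ has stubbornness $\theta\in(0,1)$ and the other agents are non-stubborn. Let $\delta^s$ be the minimum expected degree in $\mathcal V_s$. Let $\delta^{rs}$ be the minimum expected number of stubborn neighbors of a non-stubborn agent. Since $\alpha\ge\theta(\delta^s\wedge\delta^{rs})$, Theorems 1 and 2 give the following.

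**Corollary 1.** If $\delta^s\wedge\delta^{rs}>0$ and $\delta\ge4$, then
$$R(\bar{\mathbf x})\le\Big(1+\frac4{\theta(\delta^s\wedge\delta^{rs})}\Big)V,\qquad R(\hat{\mathbf x})\le\Big(1+\frac{96}{\theta\delta(\delta^s\wedge\delta^{rs})}\Big)V.$$

Under the assumptions of [4], the first factor is at most $1+1/(2\theta\log n)$. For the two-community SBM with fixed parameters considered there, the factors are $1+O(n^{-1})$ and $1+O(n^{-2})$.

For fixed $\theta$ and $\delta\to\infty$, Theorems 2 and 3 give asymptotic optimality and concentration as soon as $\delta^{rs}\gg1/\delta$. Most non-stubborn agents may then have no stubborn neighbor at all. The following example shows that the correction is needed in this range.

**Example 1.** Two leaders have stubbornness $\theta$ and initial opinions $+1$ and $-1$. Fix $q\in(0,1)$ and an integer $h\ge4$. The non-stubborn agents are $h$ hubs and two groups of followers, of sizes $k$ and $\lfloor qk\rfloor$. Every follower is linked to every hub. The positive leader is linked to each member of the first group with probability $q$. The negative leader is linked surely to the second group and to the hubs. For large $k$, we have $\delta^{rs}=q$, $\alpha=\theta q$ and $\delta=h+q$.

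Let $k\to\infty$. Agents of the same group with the same links have the same opinion, so both (2) and (3) reduce to systems of bounded size. Their coefficients converge, by the law of large numbers in the case of (2).

In the limit, the hub opinion $t$ equals the average opinion of the followers. A follower tied with weight $w$ to a leader with initial opinion $s$ holds the opinion
$$\frac{ht+\theta ws}{h+\theta w}.$$

In the random graph, each leader reaches about $qk$ followers with $w=1$. The result is a tie, $t=0$, and
$$\frac Vk\to\frac{q(1-q)\theta^2}{(h+\theta)^2}.$$
In the expected graph, the positive leader reaches $k$ followers with $w=q$ and is predicted to win:
$$\bar t=\frac{\theta(1-q)}{2h+\theta(1+q)}.$$
Applying the Cauchy-Schwarz inequality over the followers gives $\|\mathbf m-\bar{\mathbf x}\|^2/k\ge(1+q)\bar t^{\,2}-o(1)$. With Theorem 2, this yields
$$\liminf_{k\to\infty}\frac{R(\bar{\mathbf x})}V\ge1+\frac{1-q^2}{4q},\qquad\limsup_{k\to\infty}\frac{R(\hat{\mathbf x})}V\le1+\frac{96}{\theta qh}.$$
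For $q=h^{-1/2}$ and $h\to\infty$, the first ratio diverges and the second tends to one.

## VI. Conclusion

This paper compared the expected graph with the best deterministic prediction of the FJ final opinions, over undirected random graphs with independent links. The expected graph is asymptotically optimal in mean square when $\alpha\to\infty$, and it can lose a factor of order $1/\alpha$ when $\alpha$ is small. For $\delta\ge4$, the echo model is asymptotically optimal under the weaker condition $\alpha\delta\to\infty$. No uniquely solvable local rule has a bounded worst-case ratio as $\alpha\delta\to0$. The comparisons concern the total squared error. Whether similar bounds hold for each agent separately remains open.
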